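# ON THE LOCAL CONVERGENCE OF THE QUASI-NEWTONIAN METHODS OF FREY AND TURI

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1979 Frey and Turi [2] developed an algorithm of Bass [1] into a family of minimization methods in a separable Hilbert space. Each cycle measures gradient differences along the step and along $N-1$ "rotating" directions. These update an approximation $B_k$ of the Newtonian operator $A^{-1}$, the inverse of the second derivative at the minimizer. Their main result, Theorem 4 of [2], makes five claims.

- **(I)** The iterates converge Q-superlinearly.
- **(II)** $B_k$ tends to $A^{-1}$.
- **(III)** In finite dimension it does so geometrically.
- **(IV)** In infinite dimension it does so geometrically in a Frobenius-type norm, if $B_0$ is good enough in that norm.
- **(V)** In dimension $L$ the iterates have order $\tau$, where $\tau^{L/N}=\tau^{L/N-1}+1$.

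The argument sketched in [2] uses first-order expansions, a long trace computation and the theory of Broyden, Dennis and Moré [3]. We replace these by one exact identity and the theorem of Pythagoras. No convergence theorem is quoted.

**The theorem cannot be proved as printed: (II), (IV) and (V) are false for some members of the family.** We give counterexamples and prove the following version. All results are local. They assume a Lipschitz second derivative, a positive definite $A$, uniformly independent directions within each cycle, and a compact initial error $B_0-A^{-1}$. Compactness replaces the stronger eigenvalue decay assumed in [2].

- (I) holds for every choice of the rotating directions.
- (II) holds pointwise if each basis vector is tested at bounded intervals. For the doubling schedule proposed in [2] we prove this only along the first cycles of the sweeps. We do not decide whether the whole sequence converges for that schedule.
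- (III) holds if the directions sweep the space uniformly, for instance cyclically.
- For one explicit member of the family, the *queue rule*, (II) holds in norm. So does (IV), if the initial error decays geometrically in the chosen basis.
- For the queue rule, the order in (V) is a lower bound once $L/N$ is replaced by $\lceil (L-1)/(N-1)\rceil+1$. If $N$ divides $L$, a variant outside the family, costing one more gradient per cycle, reaches the printed order.

Most of the tools are known. With exact data the update is the block Davidon–Fletcher–Powell update, and our identity is its product form; see [4], [5] and formula (22) of [6]. Geometric rates for random directions in finite dimension are proved in [5] and [6]. The criterion for superlinear convergence is that of Dennis and Moré [7], and the use of compactness follows Griewank [8] and Kelley and Sachs [9]. The Pythagorean argument is standard for products of projections [10]. The queue rule is related to the projected updates of [11] and the dimension count of [12]. Kumada, Marumo and Takeda [13] use the BFGS form of the identity, and obtain the root of $\tau^L=\tau^{L-1}+1$ with directions built from exact generalized eigenvectors.

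Section 2 proves the identity, Section 3 specifies the methods, and Section 4 proves convergence. Section 5 contains the counterexamples and is not needed for the proof.

## 2. Conjugate directions and inversion of the updated operator

Let $H$ be a real separable Hilbert space with inner product $u^Tv$. Positive definite operators are understood to be symmetric, bounded and boundedly invertible. For a compact operator, $\|\cdot\|_p$ is the $\ell^p$ norm of its singular values, $1\le p\le\infty$. For even $p$ these norms are equivalent to the Frobenius-type norms of [2].

Let $B$ be positive definite, and let $d_1,\dots,d_N$ be directions with gradient differences $y_1,\dots,y_N$. Starting from $C_0=B$, put

$$a_i=d_i-\sum_{l<i}\frac{a_l^Ty_i}{a_l^Tv_l}\,a_l,\qquad v_i=y_i-\sum_{l<i}\frac{a_l^Ty_i}{a_l^Tv_l}\,v_l,\tag{1}$$

$$c_i=C_{i-1}v_i,\qquad C_i=C_{i-1}-\frac{c_ic_i^T}{v_i^Tc_i},\qquad B_+=C_N+\sum_{i=1}^N\frac{a_ia_i^T}{a_i^Tv_i}.\tag{2}$$

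These are formulas (7), (8), (11) and (13) of [2], with $y_i$ in place of $Ad_i$. The misprinted denominator in (7) of [2] is read as $a^TAa$, in agreement with (3) there.

Induction on $i$ gives

$$C_iv_l=0\quad(l\le i),\qquad c_i=B(v_i+w_i)\quad\text{with } w_i\in\operatorname{span}\{v_1,\dots,v_{i-1}\}.\tag{3}$$

For the first relation, note that $c_i^Tv_l=v_i^TC_{i-1}v_l=0$ when $l<i$. For the second, note that $c_i-Bv_i$ is a combination of $c_1,\dots,c_{i-1}$. In particular,

$$\operatorname{range}(B_+-B)\subset\operatorname{span}\{d_1,\dots,d_N,By_1,\dots,By_N\}.\tag{4}$$

Call the directions *$\sigma$-independent* if each $d_i$ is nonzero and has distance at least $\sigma\|d_i\|$ from the span of its predecessors. Let $P$ be the orthogonal projection onto their span, and let $Q=I-P$. With $D=(d_1,\dots,d_N)$ and $Y=(y_1,\dots,y_N)$, put

$$\tilde Q=I-D(Y^TD)^{-1}Y^T .$$

**Theorem 1.** *Let $E=B^{-1}-I$ satisfy $\|E\|\le1/4$. Let the $d_i$ be $\sigma$-independent, with $\|y_i-d_i\|\le h\|d_i\|$. If $h$ is small enough, then $B_+$ and $\tilde Q$ exist, $B_+$ is positive definite, and*

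$$B_+^{-1}-I=QEQ+R,\qquad \operatorname{rank}R\le4N,\qquad \|R\|+\|\tilde Q-Q\|=O(h).\tag{5}$$

*The bound on $h$ and the implied constant depend only on $N$ and $\sigma$. For $h=0$ we have $R=0$.*

*Proof.* Scaling a pair $(d_i,y_i)$ changes neither $B_+$ nor $\tilde Q$, so let $\|d_i\|=1$.

Suppose first that $h=0$. Then $\tilde Q=Q$, the vectors $a_i=v_i$ are the Gram–Schmidt vectors of the $d_i$, and $B_+=P+C_N$. The denominators satisfy

$$a_i^Tv_i\ge\sigma^2,\qquad v_i^Tc_i=(v_i+w_i)^TB(v_i+w_i)\ge\tfrac45\sigma^2,\qquad \det D^TD\ge\sigma^{2N}.$$

By (3), $C_NP=0$ and $c_i^TB^{-1}Q=0$. Hence $C_NQ=C_N$ and $C_NB^{-1}Q=Q$, and therefore

$$(P+C_N)(P+QB^{-1}Q)=P+Q=I.$$

The second factor is the positive definite operator $I+QEQ$. This proves (5) with $R=0$.

In general, $B_+$ and $\tilde Q$ arise from bounded data by a fixed number of sums, products and divisions. All denominators are bounded away from zero at $h=0$, so changing the $y_i$ by at most $h$ changes both operators by $O(h)$. The same holds for $B_+^{-1}$, because $B_+\ge\frac45I$ at $h=0$.

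Finally, $R=(B_+^{-1}-B^{-1})+PE+QEP$, and the first term has rank at most $2N$ by (4). ∎

## 3. The family and the choice of directions

Let $f$ have gradient $g$ and a Lipschitz second derivative near its minimizer $x^*$. Let $A=f''(x^*)$ and $B_0$ be positive definite. Fix $N\ge2$, $\sigma>0$ and $\kappa\ge1$. Cycle $k=0,1,\dots$ takes the step

$$s_k=-B_kg(x_k),\qquad x_{k+1}=x_k+s_k .$$

It then chooses $\sigma$-independent directions $d_1,\dots,d_N$ and, at a base point $z_k$, measures

$$y_i=g(z_k+d_i)-g(z_k),\qquad \|d_i\|\le\kappa\|B_kg(z_k)\|.\tag{6}$$

Formulas (1) and (2) turn $B_k$ into $B_{k+1}$. We write $W_k$ for the span of the directions and call its vectors *tested* in cycle $k$. The operators of Section 2 in this cycle are written $P_k,Q_k,\tilde Q_k$. A run that reaches $x^*$ stops, so we consider only runs that do not.

In the family of [2], $z_k=x_k$ and $d_1=s_k$. The bound in (6) makes precise the requirement that the directions be no longer than a multiple of the distance to $x^*$. Uniform independence puts no restriction on $W_k$, since the directions may be orthogonalized before measuring. If the prescribed directions are dependent, $W_k$ is filled up arbitrarily to dimension $N$.

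We also admit two variants: $W_k$ may omit the step, and one may take $z_k=x_{k+1}$ in all cycles.

Let $e_1,e_2,\dots$ be an independent complete system in $H$. We consider three ways of choosing the directions.

**Uniform sweeps** (finite dimension). There are $\nu$ and $\gamma>0$ such that, for each unit vector $u$, any $\nu$ consecutive cycles test a unit vector $w$ with $|w^Tu|\ge\gamma$. This holds whenever the rotating directions run cyclically through a basis.

**The doubling schedule** of [2] (infinite dimension). Sweep $n=0,1,\dots$ begins at cycle $2^n-1$. It tests in turn the pairs $e_i,e_{2^n+i}$ for $1\le i\le2^n$.

**The queue rule.** Keep an ordered list of vectors. Initially it is a basis of $H$ in finite dimension, and empty otherwise. Cycle $k$ tests the first $r$ vectors of the list, or all of them if there are fewer. Here $r=N-1$ if the step is one of the directions, and $r=N$ in the variant that omits it. After the cycle:

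1. Apply $\tilde Q_k$ to every vector of the list.
2. Append $d_1,\dots,d_N$. In infinite dimension, append also $B_ky_1,\dots,B_ky_N$ and $e_{k+1}$.
3. Delete every vector that lies in the span of those ahead of it, zero vectors included.

Thus the waiting vectors are made approximately conjugate to those just tested, and the latter go to the back. Maintaining the list requires no further gradients.

Let $V_j$ be the span of the list at the start of cycle $j$, and put $\tilde T_{kj}=\tilde Q_{k-1}\cdots\tilde Q_j$.

**Theorem 2.** *Use the queue rule, and suppose that all cycles are defined.*

*(a) If $\dim H=L<\infty$, then $\tilde T_{kj}=0$ for $k\ge j+m$, where $m=1+\lceil(L-N)/r\rceil$.*

*(b) If $\dim H=\infty$ and $k\ge6j$, then $\tilde T_{kj}$ annihilates $e_1,\dots,e_j$ and the range of $B_j-B_0$.*

*Proof.* The operator $\tilde Q_k$ has kernel $W_k$, so it sends the first $r$ vectors of the list to zero. The deletions do not change the span of any initial segment. By induction on $k$, the space $\tilde T_{kj}V_j$ is therefore spanned by an initial segment of the list at cycle $k$, and its dimension falls by at least $r$ per cycle until it is zero.

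Moreover $V_k\subset V_{k+1}$, because $\tilde Q_ku-u\in W_k$ for all $u$ and a basis of $W_k$ is appended.

In case (a), it follows that $V_j=H$. The first factor $\tilde Q_j$ lowers the dimension to $L-N$, and $m-1$ further factors lower it to zero.

In case (b), $V_j$ contains $e_1,\dots,e_j$ and, by (4), the range of $B_j-B_0$. Its dimension is at most $(2N+1)j\le5jr$, so $5j$ cycles suffice. ∎

## 4. Local convergence

The substitutions

$$x\to A^{1/2}(x-x^*),\qquad d\to A^{1/2}d,\qquad y\to A^{-1/2}y,\qquad B\to A^{1/2}BA^{1/2}$$

preserve the recursions and the rules of Section 3. They change norms and the constants $\sigma,\kappa,\gamma$ only by bounded factors. We therefore work in *normalized coordinates*, in which $x^*=0$ and $A=I$. Put

$$E_k=B_k^{-1}-I,\qquad T_{kj}=Q_{k-1}\cdots Q_j,\qquad T_{jj}=I.$$

Implied constants never depend on $j$ or $k$.

**Theorem 3.** *Let $\|x_0-x^*\|$ and $\|B_0-A^{-1}\|$ be sufficiently small. Then all cycles of Section 3 are defined, whatever the subspaces $W_k$. In normalized coordinates, $\|E_k\|\le1/4$, $\|x_{k+1}\|\le\|x_k\|/2$, and*

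$$x_{k+1}=-E_ks_k+O(\|x_k\|^2),\qquad \|s_k\|\le2\|x_k\|,\tag{7}$$

$$\|E_k-T_{kj}E_jT_{kj}^T\|_p=O(\|z_j\|)\qquad(j\le k,\ 1\le p\le\infty).\tag{8}$$

*Proof.* The Lipschitz condition gives $g(x)=x+O(\|x\|^2)$. Suppose that the first two bounds hold up to the start of cycle $k$. Then $\|B_k\|\le4/3$ and $\|I-B_k\|=\|B_kE_k\|\le1/3$. Hence

$$x_{k+1}=(I-B_k)x_k+O(\|x_k\|^2)$$

has norm at most $\|x_k\|/2$.

By (6), $\|d_i\|=O(\|z_k\|)$, and so $\|y_i-d_i\|=O(\|z_k\|\,\|d_i\|)$. Theorem 1 yields

$$E_{k+1}=Q_kE_kQ_k+R_k,\qquad \|R_k\|_p+\|\tilde Q_k-Q_k\|=O(\|z_k\|).\tag{9}$$

Summing the geometric series gives $\|E_{k+1}\|\le\|E_0\|+O(\|x_0\|)\le1/4$, which closes the induction.

Iterating (9) gives (8), since the $Q_l$ are contractions and $\sum_{l\ge j}\|z_l\|\le2\|z_j\|$. Formula (7) follows from $g(x_k)=-s_k-E_ks_k$. ∎

We now come to the main result. Its parts correspond in order to (I)–(V).

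**Theorem 4.** *Assume the hypotheses of Theorem 3, and let $B_0-A^{-1}$ be compact.*

*(a) If every cycle tests its step, then $x_k\to x^*$ Q-superlinearly.*

*(b) Let $k_n\to\infty$. Suppose that for each $i$ there is a $\nu_i$ such that, for all large $n$, the vector $e_i$ is tested in one of the cycles $k_n,\dots,k_n+\nu_i$. Then $B_{k_n}u\to A^{-1}u$ for every $u\in H$. This covers the whole sequence if each $e_i$ is tested at bounded intervals, and $k_n=2^n-1$ for the doubling schedule.*

*(c) In finite dimension with uniform sweeps, $\|B_k-A^{-1}\|=O(q^k)$ for some $q<1$.*

*(d) Use the queue rule in infinite dimension, and let $\|B_0-A^{-1}\|_p<\infty$. Let $\delta_j$ be the distance in this norm from $B_0-A^{-1}$ to the operators with range in $\operatorname{span}\{e_1,\dots,e_j\}$. Then*

$$\|B_k-A^{-1}\|_p=O\big(\delta_{\lfloor k/6\rfloor}+2^{-k/6}\big)\to0 .$$

*The convergence is geometric if $\delta_j$ decays geometrically.*

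*(e) Use the queue rule in dimension $L<\infty$, with $m$ as in Theorem 2. Put $M=m+1$ if $z_k=x_k$, and $M=m$ if $z_k=x_{k+1}$. Then $\|x_k-x^*\|=O(\theta^{\tau^k})$ for some $\theta<1$, where $\tau$ is the positive root of*

$$\tau^M-\tau^{M-1}-1=0 .$$

*In particular, $M=L/N$ if $r=N$, $z_k=x_{k+1}$ and $N$ divides $L$.*

*Proof.* Since $I-B_k=B_kE_k$, it suffices to estimate $E_k$. For a fixed index $j$ and vector $u$, put $u_k=T_{kj}u$. By Pythagoras,

$$\|u_k\|^2-\|u_{k+1}\|^2=\|P_ku_k\|^2 .\tag{10}$$

The contractions $P_kT_{kj}$ therefore tend to zero pointwise as $k\to\infty$, and hence uniformly on compact sets. The operator $E_j$ is compact by (9), so $\|P_kT_{kj}E_j\|\to0$. Now (8) gives $\limsup_k\|P_kE_k\|=O(\|z_j\|)$. As $j$ is arbitrary,

$$\|E_kP_k\|=\|P_kE_k\|\to0 .\tag{11}$$

(a) Here $s_k=P_ks_k$, so (7) and (11) give $\|x_{k+1}\|=o(\|x_k\|)$.

(b) By (9) and (11), $\|E_{k+1}-E_k\|\le2\|P_kE_k\|+\|R_k\|\to0$. Choose $l_n\in[k_n,k_n+\nu_i]$ with $e_i\in W_{l_n}$. Then

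$$\|E_{k_n}e_i\|\le\big(\|E_{k_n}-E_{l_n}\|+\|E_{l_n}P_{l_n}\|\big)\|e_i\|\to0 .$$

The $e_i$ are complete and the $E_k$ are uniformly bounded, so $E_{k_n}u\to0$ for every $u$.

(c) Let $\|u\|=1$, and choose $k\in[j,j+\nu)$ with $\|P_ku\|\ge\gamma$. We have $u=u_k+\sum_{j\le l<k}P_lu_l$. The Cauchy–Schwarz inequality and (10) give

$$\gamma\le\sum_{l=j}^{j+\nu-1}\|P_lu_l\|\le\sqrt{\nu\,(1-\|u_{j+\nu}\|^2)} .$$

Thus $\|T_{j+\nu,j}\|^2\le1-\gamma^2/\nu$. By (8),

$$\|E_{j+\nu}\|\le(1-\gamma^2/\nu)\|E_j\|+O(2^{-j}),$$

which implies geometric decay.

For the last two parts, write $\tilde Q_l=Q_l+(\tilde Q_l-Q_l)$ and expand the product. By (9),

$$\|\tilde T_{kj}-T_{kj}\|\le\prod_{l\ge j}\big(1+\|\tilde Q_l-Q_l\|\big)-1=O(\|z_j\|).$$

The norms $\|E_j\|_p$ are bounded, by (8) applied from cycle $0$. So (8) yields

$$\|E_k\|_p\le\|\tilde T_{kj}E_j\|_p+O(\|z_j\|).\tag{12}$$

(d) Take $j=\lfloor k/6\rfloor$. Let $F$ be any operator with range in $\operatorname{span}\{e_1,\dots,e_j\}$. By Theorem 2(b),

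$$\tilde T_{kj}E_j=\tilde T_{kj}(I-B_j)B_j^{-1}=\tilde T_{kj}(I-B_0-F)B_j^{-1}.$$

Hence the right side of (12) is $O(\delta_j+2^{-j})$. Also $\delta_j\to0$, because operators of finite rank are dense in $\|\cdot\|_p$ and the $e_i$ are complete.

(e) By (12) and Theorem 2(a), $\|E_k\|=O(\|z_{k-m}\|)=O(\|x_{k-M+1}\|)$. So (7) gives a constant $K$ such that $\varepsilon_k=K\|x_k\|$ satisfies

$$\varepsilon_{k+1}\le\varepsilon_k\,\varepsilon_{k-M+1}\qquad(k\ge m).$$

Since $\varepsilon_k\to0$, there is a $\theta<1$ with $\varepsilon_k\le\theta^{\tau^k}$ for $M$ consecutive large indices. The bound passes to all later indices, because $\tau^k+\tau^{k-M+1}=\tau^{k+1}$. ∎

Bounded intervals in (b) are possible in infinite dimension even for $N=2$: test $e_i$ whenever $k+1$ is an odd multiple of $2^{i-1}$.

Some decay hypothesis in (d) is unavoidable, since $B_k-B_0$ has rank at most $2Nk$. For any rule, convergence in norm forces the initial error to be compact, and geometric convergence forces its singular values to decay geometrically.

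## 5. Counterexamples to the unrestricted statement

Inequality (26) of [2] asserts that each cycle contracts the error by a fixed factor. By Theorem 1, however, an exact update changes nothing when the error vanishes on the tested subspace. The following examples show that the conclusions also fail. All use $z_k=x_k$, $d_1=s_k$ and orthogonal directions, and their initial errors may be arbitrarily small.

In the first three examples, $x=(t,w)$ and, near the origin,

$$f(t,w)=\tfrac12t^2+\tfrac13t^3+\tfrac12\|w\|^2 .$$

Start from $x_0=(t_0,0)$ and $E_0=\lambda u_0u_0^T$, where $t_0,\lambda>0$ are small and $u_0\ne0$ lies in the $w$-space. Take $d_2,\dots,d_N$ in the $w$-space too. Then (1) and (2) act separately on the two components. The iterates stay on the $t$-axis and follow the secant method:

$$t_1=-t_0^2,\qquad t_{k+2}=\frac{t_kt_{k+1}}{1+t_k+t_{k+1}}\ne0 .\tag{13}$$

On the $w$-space the differences are exact. There Theorem 1 gives $E_k=\lambda u_ku_k^T$, with $u_{k+1}=Q_ku_k$.

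**Example 1: sweeping infinitely often does not give (II).** Let $L=3$ and $N=2$. Start the rotating direction on a coordinate axis of the $w$-plane, with $u_0$ perpendicular to it. Let it make its $n$-th quarter turn in $2^n$ equal steps. Every coordinate axis is tested infinitely often, yet

$$\|u_k\|\ge\|u_0\|\prod_{n\ge1}\Big(\cos\frac{\pi}{2^{n+1}}\Big)^{2^n}>0 .$$

**Example 2: (IV) fails for the doubling schedule.** Let $N=3$. Take an orthonormal basis with $e_1$ on the $t$-axis, and let $u_0=\sum_{i\ge2}e_i/i$. When $e_1$ is scheduled in cycle $k$ it duplicates the step, and we fill $W_k$ up with $e_{k+3}$. The first $k$ cycles involve only $e_1,\dots,e_{k+2}$, so

$$\|E_k\|\ge\lambda\sum_{i>k+2}i^{-2}\ge\frac{\lambda}{k+3}.$$

Thus an arbitrarily small error of rank one need not decay geometrically in any of the norms $\|\cdot\|_p$.

**Example 3: (V) fails for $L=N=2$.** Every cycle tests the whole plane, and (V) predicts order $2$. By (13), $|t_{k+2}|\sim|t_kt_{k+1}|$, so the order is $(1+\sqrt5)/2$. This is exactly the value in Theorem 4(e).

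**Example 4: (V) fails for all $L>N\ge2$, even with uniform sweeps.** This is a planar calculation of the kind made by Powell [14]. Let $f(x)=\frac12\|x\|^2$, and let the rotating directions run cyclically through the coordinate vectors $e_3,\dots,e_L$. Take $x_0$ and a unit vector $u_0$ in the plane of $e_1,e_2$, and let $E_0=\lambda_0u_0u_0^T$ with small $\lambda_0>0$.

By Theorem 1 the iterates stay in this plane, and $E_k=\lambda_ku_ku_k^T$ with unit vectors $u_k$ in the plane, $u_{k+1}\perp s_k$. Let $\alpha_k$ be the angle between the lines of $s_k$ and $u_k$, and choose $x_0$ so that $\alpha_0=\pi/4$.

Since $x_{k+1}=-E_ks_k$, the step $s_{k+1}$ is parallel to $B_{k+1}u_k$. Up to sign, this vector has components $\cos\alpha_k$ along $s_k$ and $\sin\alpha_k/(1+\lambda_{k+1})$ along $u_{k+1}$. Thus

$$\lambda_{k+1}=\lambda_k\sin^2\alpha_k,\qquad \tan\alpha_{k+1}\tan\alpha_k=1+\lambda_{k+1}.$$

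As $\lambda_k$ decreases, $\tan\alpha_{k+2}\le\tan\alpha_k$. Hence every $\tan\alpha_k$ is at most $2$, and by the product relation at least $1/2$. The lines of consecutive steps meet at the angle $\pi/2-\alpha_{k+1}$, so the sweeps are uniform.

However, $\lambda_k\ge5^{-k}\lambda_0$, and so

$$\|x_{k+1}\|=\lambda_k\cos\alpha_k\,\|s_k\|\ge5^{-k-1}\lambda_0\|x_k\| .$$

Therefore $\log(1/\|x_k\|)=O(k^2)$, which excludes every order greater than one.

## Summary

In suitable coordinates, the update of Frey and Turi compresses the error of the inverse operator to the complement of the tested directions, up to a summable remainder. This gives a short proof of a corrected form of their local convergence theorem. We assume a Lipschitz second derivative that is positive definite at the minimizer, uniformly independent directions and a small compact initial error.

Under these assumptions every member of the family converges Q-superlinearly. The operators converge pointwise if each basis vector recurs at bounded intervals, and geometrically under uniform sweeps in finite dimension. A queue rule gives convergence in norm, a geometric rate when the initial error decays geometrically in the basis, and an explicit order in finite dimension. A variant reaches the originally stated order when $N$ divides $L$. Four examples show that three of the five original claims fail without restrictions.
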